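# Population Reward Identification in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when Inverse Reinforcement Learning (IRL) can recover the *distribution* of rewards in a population whose members are each observed only a few times. For deterministic MaxEnt models with a strongly connected domain graph, Kim et al. (2021) showed that a single reward is identifiable at long horizons exactly when the graph is aperiodic. We show that a population needs exactly one more condition: some deterministic policy must permute the states. If both conditions hold in an undiscounted model, two demonstrations per individual identify every reward distribution that has a density. If either fails, no bounded number of demonstrations identifies any such distribution. Two cannot be reduced to one in general, but for bounded rewards one suffices in tree mazes and under standard discounting.

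## 1. Introduction

IRL infers a reward function from the behavior of an agent that optimizes it. Kim et al. (2021) characterized the deterministic environments in which this inference has a unique answer. Their theory assumes that the agent's trajectory distribution is known, which takes unlimited demonstrations from a single reward.

Their motivating applications, however, concern groups: the customers of a financial institution, or mice in a maze. Members of a group have different rewards, and each supplies little data. To predict how the group responds to a new environment, the modeler needs the distribution of its rewards. This includes the potential-shaping component, which affects behavior once the dynamics change.

Existing results either assume finitely many types or use observed variables that vary continuously (Section 6). A finite MDP offers no such variables. It does offer the horizon, and we ask: *for which domains does varying the horizon identify an unrestricted distribution of rewards from boundedly many demonstrations per individual?*

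We answer this for all deterministic, strongly connected domains, and give an efficient test. The answer changes how a maze should be designed. One resting place, anywhere, makes each mouse identifiable. Whether the population is identifiable can depend on where the resting place is.

## 2. Preliminaries

A domain $d$ has a finite state space $\mathcal X$ with $n\ge2$ states, a finite action space $\mathcal A$, deterministic transitions $\delta:\mathcal X\times\mathcal A\to\mathcal X$, and an initial state $o$. A trajectory $\tau=(x_t,a_t)_{0\le t<N}$ has *length* $N\ge1$, which is horizon $T=N-1$ in the notation of Kim et al. It starts at $o$, and its *terminal state* is $x_N=\delta(x_{N-1},a_{N-1})$.

Until Section 5.3 the discount factor is $\gamma=1$. The optimal time-dependent MaxEnt policy for a reward $r$ then generates each feasible trajectory with probability

$$p_r^N(\tau)=e^{r(\tau)}/Z_N(r),\qquad r(\tau)=\sum_{t<N}r(x_t,a_t).$$

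Constants do not affect behavior, so rewards are elements of $\bar R=\mathbb R^{\mathcal X\times\mathcal A}/\mathbb R\mathbf 1$.

The *domain graph* $G_d$ has an edge from $(x,a)$ to every pair $(\delta(x,a),a')$. The *state graph* $H_d$ has an edge $x\to y$ if $\delta(x,a)=y$ for some $a$. **Throughout, $G_d$ is strongly connected.** Then $H_d$ is also strongly connected, and the two graphs have the same period.

Let $\Pi$ be the set of stationary policies that give every action positive probability. For $\pi\in\Pi$, let $Q=Q_\pi$ be its state transition matrix, let $m=m_\pi$ be its stationary row vector, and put $q_\pi(\tau)=\prod_t\pi(a_t|x_t)$.

## 3. Population Identifiability

A *population* is a Borel probability measure $\nu$ on $\bar R$. It is *bounded* if its support is compact. An individual draws $r\sim\nu$ once and gives $k$ independent demonstrations, at lengths chosen independently of $r$. The observable law is

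$$p_\nu^{N_1,\dots,N_k}(\tau_1,\dots,\tau_k)=\int\prod_{i=1}^kp_r^{N_i}(\tau_i)\,d\nu(r).$$

**Definition 1. (Population Identifiability)** *A population $\nu$ is **$k$-identifiable** if no other population has the same observable laws for all $N_1,\dots,N_k$.*

The lengths must be unbounded, since finitely many probabilities cannot determine a density. The following coordinates separate a reward into its long-run policy and its shaping potential. Proofs are in the Appendix.

**Lemma 1.** *Let $\Delta_\pi=\{w\in\mathbb R_{>0}^{\mathcal X}:m_\pi w=1\}$. The formula*

$$r(x,a)=\log\pi(a|x)+\log w(\delta(x,a))-\log w(x)$$

*defines a diffeomorphism from $\{(\pi,w):\pi\in\Pi,\ w\in\Delta_\pi\}$ onto $\bar R$, and*

$$p_r^N(\tau)=q_\pi(\tau)\,\frac{w(x_N)}{(Q^Nw)(o)}.\tag{1}$$

A long demonstration reveals $\pi$. However long it is, it carries information about $w$ only through its terminal state. So a few demonstrations never reveal an individual's reward, and variation in $w$ can be invisible.

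**Example 1.** *Suppose that a bounded population shares one $\pi$. At any fixed length $N$, Eq. 1 shows that it behaves exactly like the single agent $(\pi,\bar w)$, where $\bar w\propto\int w/(Q^Nw)(o)\,d\nu$.*

## 4. Identification from Two Demonstrations

### 4.1. Permutable Domains

**Definition 2.** *A domain is **permutable** if one can choose an action $a(x)$ at each state so that $x\mapsto\delta(x,a(x))$ is a bijection of $\mathcal X$.*

Equivalently, disjoint cycles of $H_d$ cover all states. By Hall's theorem, this fails exactly when some set of states has fewer successors than members.

**Example 2.** *Join a junction to two dead ends by two-way corridors, and add one self-loop. The graph is aperiodic wherever the loop is. If the loop is at a dead end, the domain is permutable: fix that state and swap the other two. If it is at the junction, the domain is not permutable, because both dead ends lead only to the junction.*

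### 4.2. From Graphs to Spectra

Write the eigenvalues of $Q_\pi$ as $1,\lambda_2,\dots,\lambda_n$, and put $\lambda^\alpha=\prod_{i\ge2}\lambda_i^{\alpha_i}$. The next definition and proposition allow any fixed $\gamma\in(0,1]$, for later use.

**Definition 3.** *A policy $\pi\in\Pi$ is **nonresonant** if*

1. *$Q_\pi$ is invertible;*
2. *$\lambda^\alpha\notin\{\gamma^j:j\in\mathbb Z\}$ for every nonzero $\alpha\in\mathbb Z^{n-1}$;*
3. *no right eigenvector of $Q_\pi$ vanishes at $o$.*

In particular, the eigenvalues are distinct.

**Proposition 1.** *If the domain is aperiodic and permutable, then almost every $\pi\in\Pi$ is nonresonant.*

Counting parameters does not prove this, since a sparse $Q_\pi$ can have one free parameter and arbitrarily many eigenvalues. The proof shows that the characteristic polynomial of a generic matrix supported on $H_d$ has a doubly transitive Galois group.

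Call $\nu,\nu'$ *matched at length $N$* if

$$\int f(\pi)\,p_r^N(\tau)\,d(\nu-\nu')(r)=0$$

for every bounded continuous $f$ and every $\tau$ of length $N$.

**Proposition 2.** *Let the domain be aperiodic, and let $\pi$ be nonresonant $\nu$-almost surely. If $\nu$ and $\nu'$ are matched at all large lengths, then $\nu=\nu'$.*

Intuitively, the denominator in Eq. 1 is $1+\sum_ib_i\lambda_i^N$, where the $b_i$ are coordinates of $w$. Its reciprocal contains each monomial $b^\alpha$, multiplied by $(\lambda^\alpha)^N$. Nonresonance makes these rates distinct, so the dependence on $N$ reveals every moment of $w$.

### 4.3. Conditions for Population Identification

**Theorem 1. (Population Identification Condition)**

- *(Sufficiency) If the domain is aperiodic and permutable, there is a Lebesgue-null set $E\subset\bar R$, depending only on the domain, such that every population with $\nu(E)=0$ is 2-identifiable. In particular, every population with a density is 2-identifiable.*
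- *(Necessity) Otherwise, no population with a density is $k$-identifiable for any $k$.*

Sufficiency needs no smoothness or tail assumption, and the competing population is arbitrary. One demonstration serves to estimate the individual's $\pi$, and the length of the other is varied.

For necessity, a domain that is not permutable has every $Q_\pi$ singular. Along $\ker Q_\pi$, Eq. 1 is affine in $w$. So $k$ demonstrations reveal only $k$ moments in that direction, whatever their lengths.

### 4.4. Population Identifiability Test

**Algorithm 1** `PopulationIdTest`$(d)$

1. Construct $H_d$ and compute its period (Denardo, 1977).
2. Join $x$ in one copy of $\mathcal X$ to $y$ in another whenever $x\to y$. Compute a maximum matching (Hopcroft and Karp, 1973).
3. Return True if the period is 1 and the matching is perfect, and False otherwise.

**Corollary 1.**

- *(Correctness) Algorithm 1 returns True if and only if every population with a density is 2-identifiable.*
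- *(Efficiency) It runs in time $O(n^{3/2}|\mathcal A|)$.*

## 5. Identification from One Demonstration

### 5.1. Two Demonstrations Can Be Necessary

One might expect a single long trajectory to serve both purposes in Theorem 1. This fails, and repeating it at the same length does not help.

**Theorem 2.** *There is an aperiodic, permutable domain with three states that has the following property. For every $k\ge1$, there are distinct bounded populations $\nu_+,\nu_-$ with densities whose laws of $k$ demonstrations satisfy*

$$p_{\nu_+}^{N,\dots,N}=p_{\nu_-}^{N,\dots,N}\qquad\text{for all }N.$$

The case $k=1$ shows that the number two in Theorem 1 is optimal. The general case shows that the horizon may have to vary within an individual.

### 5.2. Tree Mazes

Theorem 2 uses nonreal eigenvalues. These cannot occur in a *tree maze*, a domain whose state graph is a two-way tree with at least one self-loop.

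**Theorem 3.** *In a permutable tree maze, let $\nu,\nu'$ be bounded and let $\nu(E)=0$. If $p_\nu^N=p_{\nu'}^N$ for all $N$, then $\nu=\nu'$.*

### 5.3. Discounted Models

Now fix $\gamma\in(0,1)$. Let $p_r^N$ be generated by the optimal policy for

$$\mathbb E\sum_{t<N}\gamma^t\big(r(x_t,a_t)-\log\pi_t(a_t|x_t)\big).$$

Here reward and entropy are both discounted, as in Cao et al. (2021) and in dynamic logit models.

**Theorem 4. (Discounted Identification Condition)**

- *(Sufficiency) If the domain is aperiodic and permutable, there is a null set $E_\gamma\subset\bar R$ with the following property. If $\nu,\nu'$ are bounded, $\nu(E_\gamma)=0$, and $p_\nu^N=p_{\nu'}^N$ for infinitely many $N$, then $\nu=\nu'$.*
- *(Necessity) Otherwise, no population with a density is $k$-identifiable for any $k$.*

The graph condition is unchanged. Under discounting, the potential has a small effect on every part of the trajectory, and separate parts play the role of separate demonstrations.

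## 6. Related Work

Kim et al. (2021) introduced domain graphs and the aperiodicity criterion. Cao et al. (2021) and Shehab et al. (2024) gave rank conditions for stochastic finite-horizon models. These results concern a single reward. Potential shaping is due to Ng et al. (1999), and the normalization in Lemma 1 is familiar from linearly solvable MDPs (Todorov, 2006).

The closest IRL result is by Zhu et al. (2026). They identify finite mixtures of rewards and temperatures, after normalizing away the shaping component. In econometrics, Kasahara and Shimotsu (2009) treat finitely many types, and Hu and Shum (2012) treat a scalar type under injectivity assumptions. Bunting (2022) identifies continuous multivariate heterogeneity using observed states that vary over an open set. Aguirregabiria et al. (2021) note that identification fails for continuous heterogeneity with finitely many observable histories.

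Those works allow stochastic transitions, which we do not. For deterministic transitions, our results remove the restrictions on the number and dimension of types, the need for continuous states, and the normalization of shaping. They also give a condition that is necessary.

Several ingredients are classical. Recovering a mixture of Markov chains from long paths goes back to Diaconis and Freedman (1980). Fox et al. (2012) read moments of random coefficients from Taylor coefficients of choice probabilities. Matching conditions appear in structural controllability (Lin, 1974). In the proof of Proposition 1, Step 2 is a version of an irreducibility theorem of Frobenius (1912), and Step 5 uses a standard argument about relations between roots (see Dixon, 1997).

## 7. Discussion and future work

Aperiodicity decides whether an individual is identifiable, and aperiodicity with permutability decides whether a population is. An experimenter can secure both by letting the subject rest at every state, and should test each subject at two different horizons.

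These are identification results, and we give no estimation rates. High moments appear in rapidly decaying terms, so we expect estimation to be hard. We have not treated stochastic transitions, or the objective of Kim et al. with $\gamma<1$, which discounts the reward but not the entropy. It also remains to classify the undiscounted domains in which one demonstration suffices.

## References

- V. Aguirregabiria, J. Gu, Y. Luo. Sufficient statistics for unobserved heterogeneity in structural dynamic logit models. *J. Econometrics*, 2021.
- V. I. Arnold. *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed. Springer, 1988.
- J. Bunting. Continuous permanent unobserved heterogeneity in dynamic discrete choice models. arXiv:2202.03960, 2022.
- H. Cao, S. Cohen, Ł. Szpruch. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.
- E. Denardo. Periods of connected networks and powers of nonnegative matrices. *Math. Oper. Res.*, 1977.
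- P. Diaconis, D. Freedman. De Finetti's theorem for Markov chains. *Ann. Probab.*, 1980.
- J. Dixon. Polynomials with nontrivial relations between their roots. *Acta Arith.*, 1997.
- J. Fox, K. Kim, S. Ryan, P. Bajari. The random coefficients logit model is identified. *J. Econometrics*, 2012.
- G. Frobenius. Über Matrizen aus nicht negativen Elementen. *Sitzungsber. Preuss. Akad. Wiss.*, 1912.
- J. Hopcroft, R. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM J. Comput.*, 1973.
- Y. Hu, M. Shum. Nonparametric identification of dynamic models with unobserved state variables. *J. Econometrics*, 2012.
- H. Kasahara, K. Shimotsu. Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica*, 2009.
- K. Kim, K. Shiragur, S. Garg, S. Ermon. Reward identification in inverse reinforcement learning. *ICML*, 2021.
- C.-T. Lin. Structural controllability. *IEEE Trans. Automat. Control*, 1974.
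- A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- M. L. Shehab, A. Aspeel, N. Arechiga, A. Best, N. Ozay. Learning true objectives: Linear algebraic characterizations of identifiability in inverse reinforcement learning. *L4DC*, 2024.
- E. Todorov. Linearly-solvable Markov decision problems. *NeurIPS*, 2006.
- Y. Zhu, G. Fang, M. Zheng. TRAIL-IRL: Crossed reward-temperature mixtures for unlabeled trajectory clustering. arXiv:2611.22715, 2026.

## Appendix

When $H_d$ is aperiodic, we use three standard facts. Any two states are joined by paths of every large length. All $|\lambda_i|<1$. Finally,

$$v\ne0,\quad\lambda\ne0,\quad v(y)=\lambda v(x)\text{ on every edge }x\to y\quad\Longrightarrow\quad\lambda=1.\tag{2}$$

Indeed, such a $v$ vanishes nowhere, so $\lambda^\ell=1$ for every cycle length $\ell$.

### A.1. Proof of Lemma 1

Given $r$, put $W(x,y)=\sum_{a:\delta(x,a)=y}e^{r(x,a)}$. With $h=1/w$, the stated formula holds for $r-c$ exactly when

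$$\pi(a|x)=e^{r(x,a)-c}\,h(\delta(x,a))/h(x).$$

These numbers sum to one over $a$ exactly when $Wh=e^ch$. By Perron–Frobenius, this determines $c$, and it determines $h>0$ up to scale. Hence $\pi$ is unique, and $mw=1$ fixes the scale. The inverse map is smooth because the Perron root is simple. Telescoping gives $e^{r(\tau)}\propto q_\pi(\tau)w(x_N)$, and normalizing gives Eq. 1. ∎

### A.2. Proof of Proposition 1

Let $W$ have independent indeterminates on the edges of $H_d$ and zeros elsewhere. Put $K=\mathbb C(W)$ and $\chi(z)=\det(zI-W)$. Let $\theta_1,\dots,\theta_n$ be the roots of $\chi$ in a splitting field. By Perron–Frobenius, every assignment of positive edge weights has the form

$$W_{xy}=\rho\,Q_{xy}\,h_x/h_y,\qquad Q\text{ stochastic},\quad\rho>0,\quad h>0.\tag{3}$$

**Step 1: the roots are distinct and nonzero.** Choose disjoint cycles covering $\mathcal X$. Give weight $j$ to the edges of the $j$th cycle and weight zero to all other edges. This matrix has distinct nonzero eigenvalues. So $\det W$ and the discriminant of $\chi$ are nonzero polynomials.

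**Step 2: $\chi$ is irreducible over $K$.** Suppose $\chi=fg$, with both factors monic of positive degree in $z$. By Gauss's lemma, their coefficients are polynomials in $W$. Since $\chi$ has total degree at most one in the variables of each row, the sets $X_f,X_g$ of rows occurring in $f,g$ are disjoint.

Conjugating $W$ by an invertible complex diagonal matrix fixes $\chi$, and so permutes its finitely many monic divisors. The group of these matrices is connected, so it fixes $f$ and $g$. Thus every monomial of $f$ or $g$ uses as many edges into each state as out of it.

Let $x\in X_f$ and $x\to y$. This edge lies on a simple cycle, so $W_{xy}$ occurs in $\chi$, and hence in $f$. By the balance just shown, $y\in X_f$. Strong connectivity gives $X_f\in\{\emptyset,\mathcal X\}$, and likewise for $X_g$. So one factor lies in $\mathbb C[z]$. Setting $W=0$ shows that it is a power of $z$, contradicting Step 1.

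**Step 3: the stochastic factor is irreducible.** Let $\mathcal Q$ be the affine space of complex matrices supported on $H_d$ with row sums one, and let $D=\dim\mathcal Q$. We claim that

$$\psi(Q,z)=\det(zI-Q)/(z-1)$$

is irreducible. By Step 1 and Eq. 3, some $Q\in\mathcal Q$ has distinct nonzero eigenvalues. So $\psi$ is squarefree and has neither $z$ nor $z-1$ as a factor. It therefore suffices to show that

$$Y=\{(Q,\lambda):\psi(Q,\lambda)=0,\ \lambda\ne0,1\}$$

has only one irreducible component of dimension $D$.

For a vector $v$, let $S(v)$ be the set of states $x$ such that $v$ is constant on the successors of $x$. For $S\subseteq\mathcal X$, let $B_S$ consist of the pairs $(\lambda,[v])\in(\mathbb C\setminus\{0,1\})\times\mathbb P^{n-1}$ with $S(v)=S$ and

$$v(y)=\lambda v(x)\qquad\text{whenever }x\in S\text{ and }x\to y.\tag{4}$$

Let $Y_S$ consist of the triples $(Q,\lambda,[v])$ with $(\lambda,[v])\in B_S$ and $Qv=\lambda v$. The projections of the sets $Y_S$ cover $Y$.

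Given a point of $B_S$, the equation $Qv=\lambda v$ places no condition on the rows in $S$. On each other row it places one affine condition, independent of the row sum. Hence $Y_S$ is an affine bundle over $B_S$, and

$$\dim Y_S=\dim B_S+D-(n-|S|).$$

By (2), $B_{\mathcal X}$ is empty. For $S\ne\mathcal X$, keep all vertices of $H_d$ but only the edges that start in $S$. Let $c$ be the number of weak components of this graph. By strong connectivity, each contains a state outside $S$, so $c\le n-|S|$. For fixed $\lambda$, Eq. 4 leaves at most one free value per component. Thus $\dim B_S\le1+(c-1)$, and $\dim Y_S\le D$.

Suppose $\dim Y_S=D$. Then each component contains exactly one state outside $S$. Also, for infinitely many $\lambda$, each component carries a nonzero solution of Eq. 4. Such a solution forces $\lambda^j=1$ whenever an undirected closed walk has $j$ more forward than backward edges. So every such $j$ is zero, and each component splits into levels, with every edge going up one level.

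A state in the top level has no outgoing edge, so it is the component's unique state outside $S$. The permutation in Definition 2 injects each lower level into the next. Hence every level is a single state, and every state of $S$ has a single successor. Conversely, states with a single successor always belong to $S(v)$. So $S$ is exactly the set of those states.

For this one $S$, the solutions of Eq. 4 are $\lambda^{\text{level}}$ times a free constant on each component. So $B_S$ is isomorphic to an open subset of $\mathbb C\times\mathbb P^{c-1}$, and $Y_S$ is irreducible. Every other $Y_S$ has dimension below $D$, which proves the claim.

**Step 4: the Galois group of $\chi$ is doubly transitive.** Adjoin indeterminates $\rho$ and $h_x$ to $\mathbb C(\mathcal Q)$ to obtain a field $F$. Eq. 3 embeds $K$ in $F$, because it attains all positive weights. By Step 2, the embedding extends to $K(\theta_1)$ with $\theta_1\mapsto\rho$.

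It sends $\chi/(z-\theta_1)$ to $\rho^{n-1}\psi(Q,z/\rho)$. This polynomial is irreducible over $F$ by Step 3, since $F$ is purely transcendental over $\mathbb C(\mathcal Q)$. So $\chi/(z-\theta_1)$ is irreducible over $K(\theta_1)$. Together with Step 2, this gives double transitivity.

**Step 5: there are no multiplicative relations.** The lattice

$$M=\Big\{\alpha\in\mathbb Z^n:\sum_i\alpha_i=0,\ \theta^\alpha\in\mathbb C\Big\}$$

is Galois invariant. A doubly transitive group acts irreducibly on the sum-zero subspace of $\mathbb Q^n$. So if $M\ne0$, a nonzero power of each ratio $\theta_i/\theta_j$ is constant, and hence the ratio itself is constant.

An automorphism swapping $\theta_i$ and $\theta_j$ then gives $\theta_i^2=\theta_j^2$. Thus the characteristic polynomial of $W^2$ is identically $(z-\operatorname{tr}W^2/n)^n$. This is impossible, since for positive weights aperiodicity makes the Perron root strictly dominant. Hence $M=0$.

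**Step 6: conclusion.** Write a nonzero sum-zero $\alpha\in\mathbb Z^n$ as $\alpha^+-\alpha^-$, its positive and negative parts. For $j\in\mathbb Z$, the symmetric expression

$$\prod_{s\in\mathrm{Sym}(n)}\big(\theta^{s\alpha^+}-\gamma^j\theta^{s\alpha^-}\big)$$

is a polynomial in $W$, and it is nonzero by Step 5. It vanishes at $Q_\pi$ if $\prod_{i\ge2}\lambda_i^{\alpha_i}=\gamma^j$.

If an eigenvector vanishes at $o$, its eigenvalue is also an eigenvalue of the principal submatrix omitting $o$. The resultant of the two characteristic polynomials is a nonzero polynomial in $W$, by Step 2.

Together with $\det W$, these countably many polynomials detect every failure of Definition 3. Each is homogeneous and invariant under diagonal conjugation. By Eq. 3, each therefore gives a nonzero polynomial in $\pi$. The union of their zero sets is null. ∎

### A.3. Proof of Proposition 2

**Lemma 2.** *Let $z_\alpha$ be distinct nonzero complex numbers, with only finitely many outside any neighborhood of zero. Suppose that $\sum_\alpha c_\alpha z_\alpha^N$ converges absolutely and equals zero for all large $N$. Then every $c_\alpha=0$.*

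*Proof.* Otherwise, choose $\beta$ with $|z_\beta|$ maximal subject to $c_\beta\ne0$. Divide by $z_\beta^N$ and take Cesàro averages in $N$. Dominated convergence gives $c_\beta=0$, a contradiction. ∎

Summing the matching condition over $\tau$ shows that $\pi$ has the same law under $\nu$ and $\nu'$. Let $\sigma_\pi$ be the difference of the conditional laws of $w$. For large $N$, every state $y$ is a possible terminal state. So, for almost every $\pi$ under the common law, Eq. 1 gives

$$\int\frac{w(y)}{(Q^Nw)(o)}\,d\sigma_\pi(w)=0\qquad\text{for all }y\text{ and all large }N.$$

Multiplying by $m(y)$ and summing replaces the numerator by 1.

Fix such a nonresonant $\pi$, and normalize the right eigenvectors by $\xi_i(o)=1$. Since $m\xi_i=0$, we can write $w=\mathbf 1+\sum_{i\ge2}b_i\xi_i$. The coordinates $b_i$ are bounded on $\Delta_\pi$. For large $N$, the geometric series therefore gives

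$$0=\int\frac{d\sigma_\pi}{1+\sum_ib_i\lambda_i^N}=\sum_{\alpha\in\mathbb Z_{\ge0}^{n-1}}(-1)^{|\alpha|}\frac{|\alpha|!}{\alpha!}\Big(\int b^\alpha\,d\sigma_\pi\Big)(\lambda^\alpha)^N,$$

with absolute convergence. The numbers $\lambda^\alpha$ are distinct, so Lemma 2 shows that all these moments vanish. Every polynomial in $w$ is a polynomial in $b$, and $\Delta_\pi$ is bounded. Hence $\sigma_\pi=0$, and $\nu=\nu'$. ∎

### A.4. Proofs of Theorem 1 and Corollary 1

**Sufficiency.** Let $E$ be the set of rewards whose $\pi$ fails Definition 3. It is null by Lemma 1 and Proposition 1.

Let $\hat\pi(\tau')\in\Pi$ be the empirical policy of $\tau'$, computed after adding one to each state-action count. Under $q_\pi$, it converges to $\pi$ in probability as the length $N'$ grows. The same holds under $p_r^{N'}$, because Eq. 1 gives $p_r^{N'}\le(\max w/\min w)\,q_\pi$. For bounded continuous $f$, dominated convergence now yields

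$$\lim_{N'\to\infty}\sum_{\tau'}f(\hat\pi(\tau'))\,p_\nu^{N,N'}(\tau,\tau')=\int f(\pi)\,p_r^N(\tau)\,d\nu.$$

So populations with the same two-demonstration laws are matched at every length, and Proposition 2 applies.

**Necessity.** We first find coordinates $(\eta,t)$ in which every $p_r^N(\tau)$ is affine in the real number $t$.

*Suppose the domain is not permutable.* Every term in the expansion of $\det Q$ is zero. Let $v_\pi$ be the first nonzero column of the orthogonal projection onto $\ker Q$, scaled to unit length. This is a Borel choice, and $mv_\pi=mQv_\pi=0$. Put

$$t=\langle v_\pi,w\rangle,\qquad\eta=(\pi,\ w-tv_\pi).$$

The denominator in Eq. 1 does not depend on $t$, and the numerator is affine in $t$.

*Suppose the domain is periodic.* Let $C$ be one cyclic class, and put

$$t=\sum_{x\in C}m(x)w(x),\qquad\eta=\Big(\pi,\ \frac{w|_C}{t},\ \frac{w|_{\mathcal X\setminus C}}{1-t}\Big).$$

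At a given length, all terminal states lie in one class. So Eq. 1 does not depend on $t$.

Now let $\nu$ have a density. In both cases, Fubini's theorem shows that for almost every $\eta$ the conditional law of $t$ has a density on a bounded interval. Let $g_\eta(t)$ be its monic orthogonal polynomial of degree $k+1$, divided by its essential supremum norm. The monic polynomial has coefficients that are rational functions of the conditional moments, so $g$ is measurable.

Then $d\nu'=(1+g)\,d\nu$ defines a population different from $\nu$. A product of $k$ trajectory probabilities has degree at most $k$ in $t$, so it is orthogonal to $g_\eta$. Thus $\nu$ and $\nu'$ have the same observable laws. ∎

Corollary 1 follows because perfect matchings are exactly the bijections in Definition 2. The state graph has $e\le n|\mathcal A|$ edges, and the two cited algorithms take time $O(e)$ and $O(e\sqrt n)$. ∎

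### A.5. Proof of Theorem 2

Take $\mathcal X=\mathcal A=\{0,1,2\}$ and $o=0$, with

$$\delta(0,a)=1,\qquad\delta(1,a)=\max(a,1),\qquad\delta(2,a)=a.$$

The state graph has a self-loop and the cycle $0\to1\to2\to0$. So it is aperiodic and permutable.

For $u\in[0.4,0.6]$, $s\in[0.05,0.1]$ and an angle $\theta$, put

$$Q=\begin{pmatrix}0&1&0\\0&u&1-u\\c_0&1-c_0-c_2&c_2\end{pmatrix},\qquad c_0=\frac{s^2}{1-u},\quad c_2=1-u+2s\cos\theta.$$

All edge entries are positive. The trace is $1+2s\cos\theta$ and the determinant is $s^2$, so the eigenvalues are $1$, $\lambda=se^{i\theta}$ and $\bar\lambda$. The first two rows show that an eigenvector for $\lambda$ is

$$\xi=\big(1,\ \lambda,\ \lambda(\lambda-u)/(1-u)\big).$$

Its entries have modulus at most one. For $\epsilon\in[0.05,0.1]$ and an angle $\omega$, put $w=\mathbf 1+\epsilon\operatorname{Re}(e^{i\omega}\xi)$. Then $w\in\Delta_\pi$, and

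$$(Q^Nw)(o)=1+\epsilon s^N\cos(N\theta+\omega).\tag{5}$$

To specify $\pi$, divide each $Q(x,y)$ among the actions leading from $x$ to $y$. Draw the proportions uniformly from a small closed ball around equal proportions. Draw $u,s,\epsilon,\theta$ uniformly. Draw $\omega$ with density proportional to $1\pm\cos J\omega$, where $J=4k+1$. All draws are independent. This defines bounded populations $\nu_\pm$.

Replacing $(\theta,\omega)$ by $(-\theta,-\omega)$ leaves the reward unchanged. On $\sin\theta>0$, the parametrization is a diffeomorphism onto its image. Indeed, $(u,s,\theta)$ are coordinates for $Q$, and $\epsilon e^{i\omega}$ is a linear coordinate on the plane $mw=1$. So both populations have densities. They differ because $\cos J\omega$ is almost surely a function of the reward, with mean $\pm1/2$.

Fix $k$ trajectories of length $N$, and all parameters except the angles. By Eq. 1, the product of their probabilities is a numerator divided by the $k$th power of Eq. 5. The numerator is a trigonometric polynomial of degree at most $k(N+2)$ in $\theta$ and at most $k$ in $\omega$. The reciprocal of the denominator has an absolutely convergent expansion $\sum_jd_je^{ij(N\theta+\omega)}$.

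Averaging over $\theta$ leaves only terms with $|j|N\le k(N+2)$, so $|j|\le3k$. The result has degree at most $4k$ in $\omega$, and is therefore orthogonal to $\cos J\omega$. Hence $\nu_+$ and $\nu_-$ give the trajectories the same probability. ∎

### A.6. Proof of Theorem 3

Let $\mathcal K$ be a compact set containing both supports, and let $\Pi_{\mathcal K}$ be its projection to $\Pi$. On a tree, the stationary flow across each edge balances, so $Q$ is self-adjoint in $\ell^2(m)$. The spectral theorem gives

$$(Q^Nw)(o)=1+\int z^N\,d\kappa_r(z)$$

for a signed measure $\kappa_r$ supported on the eigenvalues other than 1. By compactness, there are constants $\beta<1$ and $C$ such that, for all $r\in\mathcal K$, this measure is supported in $[-\beta,\beta]$ and has total variation at most $C$.

Choose $N_0$ so that $C\beta^{N_0}\le1/2$ and every state is terminal at length $N_0$. Using multiplicative convolution on $[-1,1]$, define $\mu_r=\sum_{j\ge0}(-z^{N_0}\kappa_r)^{*j}$. Its total variation is at most 2, and

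$$\int z^\ell\,d\mu_r(z)=\frac1{(Q^{N_0+\ell}w)(o)}\qquad(\ell\ge0).$$

These moments are continuous in $r$, so $r\mapsto\mu_r$ is weak-* continuous.

Fix a state $y$ and a trajectory $\tau_y$ of length $N_0$ with terminal state $y$. Define a signed measure $\Sigma$ on $\Pi_{\mathcal K}\times[-1,1]$ by

$$\int g\,d\Sigma=\iint g(\pi,z)\,q_\pi(\tau_y)\,w(y)\,d\mu_r(z)\,d(\nu-\nu')(r).$$

For a trajectory $c$ from $o$ to $o$ of length $\ell\ge1$, let $g_c(\pi,z)=q_\pi(c)z^\ell$. Eq. 1, applied to the concatenation of $c$ and $\tau_y$, gives $\int g_c\,d\Sigma=0$.

The functions $g_c$ are closed under multiplication and vanish exactly where $z=0$. They also separate points with $z\ne0$. To see this, suppose that they all agree at $(\pi,z)$ and $(\pi',z')$. Summing over $c$ of length $\ell$ gives

$$Q_\pi^\ell(o,o)\,z^\ell=Q_{\pi'}^\ell(o,o)\,z'^\ell.$$

Both return probabilities have positive limits, so ratios at consecutive lengths give $z=z'$. The two policies then have the same law of excursions from $o$. This law determines the policy, since $\pi(a|x)$ is the expected number of visits to $(x,a)$ per excursion divided by the expected number of visits to $x$.

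By the locally compact Stone–Weierstrass theorem, $\Sigma$ annihilates every continuous function vanishing at $z=0$. Let $\tau$ have length $N>N_0$ and terminal state $y$, and take the function

$$f(\pi)\,z^{N-N_0}\,q_\pi(\tau)/q_\pi(\tau_y).$$

This gives the matching condition for $f$ and $\tau$. Proposition 2 completes the proof. ∎

### A.7. Proof of Theorem 4

**Coordinates.** The soft Bellman recursion is

$$V_0=0,\qquad V_j(x)=\log\sum_ae^{r(x,a)+\gamma V_{j-1}(\delta(x,a))}.$$

Let $V$ be its fixed point, and now let $\pi$ denote the stationary policy given by

$$r(x,a)=\log\pi(a|x)+V(x)-\gamma V(\delta(x,a)).$$

The map $r\mapsto(\pi,V)$ is a bijection onto $\Pi\times\mathbb R^{\mathcal X}$, with this formula as its inverse (Cao et al., 2021, Theorem 1). It is smooth by the implicit function theorem, because $I-\gamma Q$ is invertible. Normalize the constant in $r$ so that $w=e^{-\gamma V}\in\Delta_\pi$. Then $(\pi,w)$ are again smooth coordinates on $\bar R$.

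Put $U_j=V_j-V$. With entrywise exponentials and logarithms,

$$U_{j+1}=\Phi(U_j),\qquad\Phi(U)=\log(Qe^{\gamma U}),\qquad\|U_j\|_\infty\le\gamma^j\|U_0\|_\infty.$$

With $j$ decisions remaining, the optimal action probability is $\pi(a|x)e^{\gamma U_{j-1}(\delta(x,a))-U_j(x)}$. Hence

$$p_r^N(\tau)=q_\pi(\tau)\,w(x_N)\exp\Big(-(1-\gamma)\sum_{j=1}^{N-1}U_j(x_{N-j})-U_N(o)\Big).\tag{6}$$

**Necessity.** For $j\ge1$, the vector $U_j$ depends on $w$ only through $Qw$. So Eq. 6 is affine along $\ker Q$. In a periodic domain, rescaling $w$ on cyclic classes adds to each $U_j$ a function constant on classes, which changes no action probability. Both constructions in A.4 therefore apply.

**Sufficiency.** Let $E_\gamma$ be the set of rewards whose $\pi$ fails Definition 3 for this $\gamma$. It is null by Proposition 1.

*Step 1: condition on $\pi$.* A *backward path* is a sequence $y=(y_0,y_1,\dots)$ with $y_{j+1}\to y_j$ for all $j$. Let $\mathbb M_\pi$ be the law of the stationary chain read backward, and put

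$$L_r(y)=w(y_0)\exp\Big(-(1-\gamma)\sum_{j\ge1}U_j(y_j)\Big).$$

For bounded continuous $f$, and $g$ depending on finitely many coordinates,

$$\sum_\tau f(\hat\pi(\tau))\,g(x_N,x_{N-1},\dots)\,p_r^N(\tau)\ \longrightarrow\ f(\pi)\int gL_r\,d\mathbb M_\pi.$$

Indeed, keeping only the terms with $j\le J$ in the exponent of Eq. 6 changes it by $O(\gamma^J)$, uniformly in $N>J$. Under $q_\pi$, any fixed number of final states converge to stationarity, and $\hat\pi\to\pi$ in probability.

Integrate against $\nu-\nu'$ along the given lengths. Taking $g=1$ shows that the laws of $\pi$ agree. Let $\sigma_\pi$ be the difference of the conditional laws of $w$, which has compact support. For almost every $\pi$, the function $y\mapsto\int L_r(y)\,d\sigma_\pi$ integrates to zero on every cylinder. It is continuous and $\mathbb M_\pi$ has full support, so

$$\int L_r(y)\,d\sigma_\pi(w)=0\qquad\text{for every backward path }y.\tag{7}$$

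Fix a nonresonant $\pi$ satisfying Eq. 7. We show that $\sigma_\pi=0$.

*Step 2: linearize.* We use Poincaré's theorem (Arnold, 1988, §25). Suppose that a holomorphic germ fixes 0 and has derivative $\Lambda=\operatorname{diag}(\Lambda_i)$, where $0<|\Lambda_i|<1$. Suppose also that $\Lambda_i\ne\Lambda^\alpha$ for every $i$ and every nonnegative multi-index with $|\alpha|\ge2$. Then the germ is conjugate to $\Lambda$ by a holomorphic germ tangent to the identity.

Since $\Phi(U+c\mathbf 1)=\Phi(U)+\gamma c\mathbf 1$, the map $\Phi$ defines a germ on $\mathbb C^n/\mathbb C\mathbf 1$. In the eigenbasis $\xi_2,\dots,\xi_n$, its derivative has entries $\Lambda_i=\gamma\lambda_i$. These are multiplicatively independent by Definition 3, so the theorem gives a conjugacy $\Psi$.

On the support of $\sigma_\pi$, we have $U_j\to0$ uniformly. So there is a continuous function $b(w)\in\mathbb C^{n-1}$ such that, modulo constants,

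$$U_j=\Psi(\Lambda^jb)\qquad\text{for all large }j.$$

For a large fixed $j$, the real functions $U_j(x)-U_j(o)$ are thus uniform limits of polynomials in $b$. They separate the points $w$, because $Q$ is invertible and so $\Phi$ is injective modulo constants. By Stone–Weierstrass, polynomials in $b$ are dense in the continuous functions on the support.

*Step 3: each coordinate has a visible effect.* Fix $i\ge2$. We claim that $F(y)=\sum_{j\ge0}\Lambda_i^j\xi_i(y_j)$ is not constant on backward paths with $y_0=o$.

Suppose it is constant. Every state occurs on such a path, and the remainder of the path can then be chosen freely. So on all backward paths, $F(y)=v(y_0)$ for some vector $v$. This gives

$$v(x')=\xi_i(x')+\Lambda_iv(x)\qquad\text{on every edge }x\to x'.$$

Averaging with $Q(x,x')$ gives $(Q-\Lambda_iI)v=\lambda_i\xi_i$. By nonresonance, $\Lambda_i$ is not an eigenvalue of $Q$, so $v=\xi_i/(1-\gamma)$. Substituting back gives $\xi_i(x')=\lambda_i\xi_i(x)$ on every edge, contradicting (2).

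Let $\mathcal C$ be the set of finite backward paths $c=(c_0,\dots,c_\ell)$ with $c_0=c_\ell=o$, and fix $c^*\in\mathcal C$. Any finite backward path from $o$ extends to a closed one of every large length. So, by the claim and the continuity of $F$, we can choose $\ell$ such that, for each $i$,

$$\sum_{t=1}^{\ell-1}\Lambda_i^t\big(\xi_i(c_t)-\xi_i(c_t^*)\big)\ne0\qquad\text{for some }c\in\mathcal C.\tag{8}$$

*Step 4: generate all moments.* Let $y^*$ repeat $c^*$ forever. Replacing block $j\ge0$ by $c$ multiplies $L_r$ by

$$D_{j,c}(w)=\exp\Big(-(1-\gamma)\sum_{t=1}^{\ell-1}\big(U_{j\ell+t}(c_t)-U_{j\ell+t}(c_t^*)\big)\Big).$$

Call a complex measure on the support of $\sigma_\pi$ *invisible* if it annihilates every finite product of these functions with distinct indices $j$, including the empty product. By Eq. 7, the measure $L_r(y^*)\sigma_\pi$ is invisible.

Let $\sigma$ be invisible and let $P$ be one such product. For all large $j$, we have $\int PD_{j,c}\,d\sigma=0$. By Step 2, there is also an absolutely and uniformly convergent expansion

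$$D_{j,c}=\sum_\alpha h_{c,\alpha}\,b^\alpha\,(\Lambda^{\ell\alpha})^j,$$

with coefficients independent of $j$. Lemma 2 gives $h_{c,\alpha}\int Pb^\alpha\,d\sigma=0$ for every $\alpha$. The coefficient $h_{c,\alpha}$ of the monomial $b_i$ is $-(1-\gamma)$ times the sum in Eq. 8, so it is nonzero for some $c$. Hence $\int Pb_i\,d\sigma=0$, and $b_i\sigma$ is invisible too.

By induction, $L_r(y^*)\sigma_\pi$ annihilates every polynomial in $b$. It is therefore zero by Step 2. Since $L_r>0$, we obtain $\sigma_\pi=0$, and so $\nu=\nu'$. ∎
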